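\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\bZ}{\mathbf Z}

\begin{document}
\title{A Short Proof of Adaptive Achievability for Two-Way Wiretap Channels
with One-Sided Strong Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi and Chen established an adaptive achievable region for the
finite-alphabet memoryless two-way wiretap channel under strong one-sided
secrecy. In their model the messages are independent and uniform, only
User~1's message is protected, and User~2's message is not given to the
eavesdropper. We prove their theorem with a simpler code. In each round the
users exchange ordinary channel codewords and hash the two codeword indices
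into a one-time pad for the next round. The rounds are independent and
identically distributed even when decoding fails, so a single chain rule
bounds the total leakage. The proof needs no resolvability estimate,
ideal-key process, or elimination of component rates. It also removes the
sum-rate constraint from the region. For the binary channel family of Hayashi
and Chen, the enlarged region is the adaptive capacity region.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a two-way wiretap channel, two users exchange messages while an
eavesdropper observes a third output. Each user hears the other, so what is
received in one round can be used to encrypt what is sent in the next. This
paper concerns strong one-sided secrecy: the total information leaked about
User~1's message must tend to zero, and nothing is required of the leakage
about User~2's message.

Tekin and Yener studied non-adaptive codes for this channel \cite{TY}. Key
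exchange between rounds was used under weak secrecy in \cite{GKYG,QCHT} and
under strong secrecy in \cite{PB,CH24}. For strong one-sided secrecy, Hayashi
and Chen proved that the region $\mathcal R_{\rm A}$ recalled in
\eqref{eq:RA} is achievable \cite[Theorem~3]{HC26}; see also the companion
paper \cite{CH26}. Their code splits User~1's message into two parts and
reserves part of User~2's index for a key. The proof applies multiple-access
resolvability conditionally on the past, propagates the leakage through an
ideal process in which keys are always correct, couples that process to the
real one, and eliminates the component rates. The earlier symmetric analysis
in \cite{CH24} has a shorter multiround step. It is written with the true key
in the encoder, and it also requires resolvability and the elimination of
eight component rates.

Two changes remove this work. First, we do not transmit a key. The key is a
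hash of both complete indices of a round, including User~1's ciphertext and
User~2's message. All of User~1's next message is encrypted with it. The
indices have total rate close to $A+B$ and the eavesdropper learns at most
about $E$, in the notation of Section~\ref{sec:model}. Thus the only secrecy
condition is $R_1<A+B-E$. Second, we measure the secrecy of the key that
User~1 actually holds, whether or not it is correct. A uniform message plus
any key from the past is uniform and independent of the past. The real rounds
are therefore i.i.d., and no ideal process is needed.

The result is Theorem~\ref{thm:main}, which gives the whole of
$\mathcal R_{\rm A}$ and shows that its sum-rate constraint can be dropped.
Apart from elementary inequalities, the proof uses only the random-coding
theorem for a point-to-point channel.

The individual tools are known. Hashing is privacy amplification
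\cite{BBCM}, and Lemma~\ref{lem:hash} is a variant of Hayashi's bound
\cite{Hayashi11}. Keys extracted from one block to encrypt the next appear in
work on feedback \cite{AC} and on channel state \cite{CE}, and earlier
messages serve as keys in \cite{SPS}. Chen and Hayashi \cite{CH24} observed
that the pad makes the inputs independent of earlier rounds, and they also
expand the leakage backward in time. Our contribution is the choice of key,
the direct analysis of the encoder's own copy of it, and the larger region
that results.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:one-round}
constructs one round, Section~\ref{sec:adaptive} connects the rounds, and
Section~\ref{sec:region} deduces the theorem. Section~\ref{sec:binary} treats
the binary family of \cite{HC26}, and Section~\ref{sec:conclusion} concludes.
The appendix, which is not used elsewhere, gives a short proof of the
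propagation theorem \cite[Theorem~2]{HC26}.

\section{Channel model, codes, and information quantities}
\label{sec:model}

\subsection{Channel model and codes}
The channel $P_{Y_1Y_2Z\mid X_1X_2}$ is memoryless and has finite alphabets.
User~$i$ sends $X_i$ and receives $Y_i$, and the eavesdropper receives $Z$.
Logarithms are natural, and $h_2$ denotes binary entropy.

In a code of length $N$, User~$i$ has a message $M_i$, uniform on
$\mathcal M_i$, and a private random seed $\Theta_i$. These four variables
are independent. An adaptive encoder computes its $j$th input from
$(M_i,\Theta_i,Y_i^{j-1})$, and a non-adaptive encoder computes it from
$(M_i,\Theta_i)$. As in the construction of \cite{HC26}, private randomness
may be kept from one channel use to the next. The code is fixed and public.
We write $P_e$ for the probability that at least one message is decoded
incorrectly.

The decoder of User~$i$ in \cite{HC26} sees $(M_i,X_i^N,Y_i^N)$. We let it
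see $\Theta_i$ as well, which does not affect achievability. Indeed,
$\Theta_i$ enters the joint law only through a factor depending on
$(M_i,\Theta_i,X_i^N,Y_i^N)$. Given $(M_i,X_i^N,Y_i^N)$, it is therefore
independent of the other message. So each maximum a posteriori decoder
without the seed has error at most $P_e$, and using these decoders at most
doubles $P_e$.

\subsection{Strong one-sided secrecy and achievable regions}
A pair $(R_1,R_2)$ is \emph{achievable} if there are codes, one for every
length $N$, such that
\begin{equation}
\tfrac1N\log|\mathcal M_i|\to R_i,\quad P_e\to0,\quad I(M_1;Z^N)\to0.
\label{eq:achievable}
\end{equation}

Let $\mathcal Q$ be the set of laws
$P=P_{V_1}P_{V_2}P_{X_1\mid V_1}P_{X_2\mid V_2}$ with finite auxiliary
alphabets. For $P\in\mathcal Q$ put
\begin{gather*}
A=I(V_1;Y_2\mid X_2),\qquad B=I(V_2;Y_1\mid X_1),\\
C=I(V_1;Z),\quad D=I(V_2;Z),\quad E=I(V_1,V_2;Z).
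\end{gather*}
Let $\mathcal Q_+$ consist of the laws with $A>0$, $B>0$, and $E<A+B$, and
define the rectangle
\begin{equation}
\mathcal R_*(P):=\bigl[0,\min\{A,A+B-E\}\bigr]\times[0,B].
\label{eq:rectangle}
\end{equation}
The region of \cite{HC26} uses the subset
$\mathcal Q_{\rm F}\subseteq\mathcal Q_+$ on which $C<A$ and $D<B$, and the
polygon
\[
\mathcal R_{\rm A}(P):=\mathcal R_*(P)\cap\{R_1+R_2\le A+B-C\}.
\]
The overall regions are
\begin{align}
\mathcal R_{\rm A}&:=\overline{\operatorname{conv}}
 \bigcup_{P\in\mathcal Q_{\rm F}}\mathcal R_{\rm A}(P),\label{eq:RA}\\
\mathcal R_*&:=\overline{\operatorname{conv}}
 \bigcup_{P\in\mathcal Q_+}\mathcal R_*(P).\label{eq:Rstar}
\end{align}
By definition, $\mathcal R_{\rm A}\subseteq\mathcal R_*$.

\section{One-round key generation}
\label{sec:one-round}

\subsection{One-round codes}
A \emph{one-round code} of length $n$ has index sets
$\mathcal L_i=\mathcal J_i\times\mathcal O_i$, where $\mathcal J_1$ is the
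cyclic group $\mathbb Z_q$. User~$i$ maps an index $L_i\in\mathcal L_i$
stochastically to $X_i^n$ and computes an estimate $\widehat L_{3-i}$ from
$(X_i^n,Y_i^n)$. The code also specifies a function
$f:\mathcal L_1\times\mathcal L_2\to\mathbb Z_q$, and the two users' keys are
\[
K:=f(L_1,\widehat L_2),\qquad K':=f(\widehat L_1,L_2).
\]
With $L_1,L_2$ independent and uniform, define
\begin{align}
\epsilon&:=\Pr\{(\widehat L_1,\widehat L_2)\ne(L_1,L_2)\},\label{eq:eps}\\
\lambda&:=\log q-H(K\mid Z^n).\label{eq:lambda}
\end{align}
No secrecy is asked of the indices themselves.

\subsection{Hashing bound}
\begin{lemma}[Random hashing]
\label{lem:hash}
Let $(L,Z)$ take finitely many values, let $Q$ be a distribution that is
positive on the support of $Z$, and let $0<s\le1$. If $f$ is a uniformly
random function from the alphabet of $L$ to $\mathbb Z_q$, then
\begin{multline}
\EE_f\bigl[\log q-H(f(L)\mid Z)\bigr]\\
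\le\frac2s\left(\EE\left[\Bigl(\frac{qP_{LZ}(L,Z)}{Q(Z)}\Bigr)^{s}\right]
\right)^{1/2},
\label{eq:hash}
\end{multline}
where the entropy is computed for each fixed $f$.
\end{lemma}

\begin{IEEEproof}
For fixed $f$, the bracket on the left equals
\[
\EE\log\Bigl(q\sum_{l}P_{L\mid Z}(l\mid Z)\,\mathbf 1\{f(l)=f(L)\}\Bigr).
\]
Distinct arguments of $f$ collide with probability $1/q$. By Jensen's
inequality, the average over $f$ is at most
$\EE\log(1+qP_{L\mid Z}(L\mid Z))$. Write $qP_{L\mid Z}(L\mid Z)=\xi\zeta$
with
\[
\xi=\frac{qP_{LZ}(L,Z)}{Q(Z)},\qquad \zeta=\frac{Q(Z)}{P_Z(Z)}.
\]
For $0<r\le1$ and $x\ge0$ we have
$\log(1+x)\le r^{-1}\log(1+x^r)\le x^r/r$. Taking $r=s/2$ and applying the
Cauchy--Schwarz inequality gives
\[
\EE\log(1+\xi\zeta)\le\tfrac2s\bigl(\EE[\xi^s]\,\EE[\zeta^s]\bigr)^{1/2}.
\]
Finally, $\EE[\zeta^s]\le(\EE\zeta)^s\le1$.
\end{IEEEproof}

\subsection{Existence of a good round}
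We use the random-coding theorem in the following form
\cite[Sec.~5.6]{Gallager}. Fix a discrete memoryless channel from $V$ to $Y$,
an input law $P_V$, and $\rho<I(V;Y)$. If $O(e^{n\rho})$ codewords are drawn
independently from $P_V^{\otimes n}$, the mean error probability of
maximum-likelihood decoding is exponentially small in $n$.

\begin{proposition}[One-round bound]
\label{prop:one-round}
Let $P\in\mathcal Q_+$ and
\begin{equation}
0\le R_1<\min\{A,A+B-E\},\qquad 0\le R_2<B.
\label{eq:strict}
\end{equation}
There is $\gamma>0$ such that, for all large $n$, some one-round code with
$|\mathcal J_i|=\lceil e^{nR_i}\rceil$ has
$\epsilon\le e^{-\gamma n}$ and $\lambda\le e^{-\gamma n}$.
\end{proposition}

\begin{IEEEproof}
\textit{Step 1: Random code.}
Choose $\rho_1\in(R_1,A)$ and $\rho_2\in(R_2,B)$ so close to $A$ and $B$ that
$R_1+E<\rho_1+\rho_2$. Take $|\mathcal O_i|=\lceil e^{n(\rho_i-R_i)}\rceil$,
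so that
\[
e^{n\rho_i}\le|\mathcal L_i|\le4e^{n\rho_i},\qquad q\le2e^{nR_1}.
\]
Independently draw a codeword $v_i^n(l)\sim P_{V_i}^{\otimes n}$ for each
$i$ and each $l\in\mathcal L_i$, and draw $f$ uniformly at random. User~$i$
produces $X_i^n$ by passing $v_i^n(L_i)$ through
$P_{X_i\mid V_i}^{\otimes n}$.

\textit{Step 2: Reliability.}
After averaging over User~2's codebook, $X_2^n$ is i.i.d.\ and independent of
User~1's codebook and index. User~1's codeword thus passes through the
memoryless channel $P_{X_2Y_2\mid V_1}$, whose mutual information is
$I(V_1;X_2,Y_2)=A>\rho_1$. Let User~2 decode by maximum likelihood for this
channel, and treat the other direction in the same way. The random-coding
theorem shows that the mean of $\epsilon$ is exponentially small.

\textit{Step 3: Secrecy of the hash.}
Put $K^\circ=f(L_1,L_2)$ and $\lambda^\circ=\log q-H(K^\circ\mid Z^n)\ge0$.
For fixed codebooks, the joint law of the indices and $Z^n$ is
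\[
\frac{P_{Z\mid V_1V_2}^{\otimes n}\bigl(z^n\mid v_1^n(l_1),v_2^n(l_2)\bigr)}
{|\mathcal L_1||\mathcal L_2|}.
\]
Apply Lemma~\ref{lem:hash} with $L=(L_1,L_2)$ and $Q=P_Z^{\otimes n}$, where
$P_Z$ is the single-letter output law under $P$. Then average over the
codebooks, using concavity of the square root. Under this average the two
transmitted codewords and $Z^n$ have law $P_{V_1V_2Z}^{\otimes n}$. Hence
\begin{equation}
\EE\lambda^\circ\le\frac2s
\left(\frac{q\,e^{nE_s}}{|\mathcal L_1||\mathcal L_2|}\right)^{s/2}
\le\frac4s\,e^{ns(R_1+E_s-\rho_1-\rho_2)/2},
\label{eq:key-bound}
\end{equation}
where
\[
E_s:=\frac1s\log\EE\left[\Bigl(
\frac{P_{Z\mid V_1V_2}(Z\mid V_1,V_2)}{P_Z(Z)}\Bigr)^{s}\right].
\]
Since $E_s\to E$ as $s\downarrow0$, the exponent in \eqref{eq:key-bound} is
negative for a small fixed $s$.

\textit{Step 4: User~1's key.}
Fix codebooks and $f$ for which $\epsilon+\lambda^\circ$ is at most its mean.
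Both terms are then exponentially small. We have
$\Pr\{K\ne K^\circ\}\le\epsilon\le1/2$ for large $n$, so Fano's inequality
gives
\[
\lambda\le\lambda^\circ+H(K^\circ\mid K)
\le\lambda^\circ+h_2(\epsilon)+\epsilon\log q.
\]
This is exponentially small because $\log q=O(n)$.
\end{IEEEproof}

\section{Adaptive construction and multiround leakage}
\label{sec:adaptive}

\subsection{Construction}
Use one fixed one-round code in each of $T\ge2$ rounds. The messages are
\begin{align*}
M_1&=(M_{1,2},\ldots,M_{1,T})\in\mathbb Z_q^{T-1},\\
M_2&=(M_{2,1},\ldots,M_{2,T})\in\mathcal J_2^{T}.
\end{align*}
In round $t$ the users send the indices
\[
L_{1,t}=(J_t,O_{1,t}),\qquad L_{2,t}=(M_{2,t},O_{2,t}),
\]
where $O_{i,t}\in\mathcal O_i$ is fresh uniform private randomness. The
symbol $J_1$ is a uniform private dummy, and
\begin{equation}
J_t=M_{1,t}+K_{t-1},\qquad 2\le t\le T.
\label{eq:pad}
\end{equation}
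Here $K_t=f(L_{1,t},\widehat L_{2,t})$ is the key that User~1 computes at the
end of round $t$. User~1 reads its estimate of $M_{2,t}$ from
$\widehat L_{2,t}$. User~2 reads $\widehat J_t$ from $\widehat L_{1,t}$ and
outputs $\widehat J_t-K'_{t-1}$, where $K'_t=f(\widehat L_{1,t},L_{2,t})$.

\subsection{Error and leakage}
Let $\bZ_t$ be the eavesdropper's output block in round $t$, and write
$\bZ^{1:t}=(\bZ_1,\ldots,\bZ_t)$.

\begin{proposition}[Multiround bound]
\label{prop:multiround}
For every one-round code and every $T\ge2$, the code above satisfies
\[
P_e\le T\epsilon,\qquad I(M_1;\bZ^{1:T})\le(T-1)\lambda.
\]
\end{proposition}

\begin{IEEEproof}
\textit{Step 1: The rounds are i.i.d.}
Let $\Omega_t$ consist of the two indices and all channel inputs and outputs
of round $t$. It determines $J_t$, $K_t$, and $\bZ_t$. The indices of round~1
are independent and uniform. For $t\ge2$, condition on
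$\Omega_1,\ldots,\Omega_{t-1}$. Then $K_{t-1}$ is a constant, while
$M_{1,t},M_{2,t},O_{1,t},O_{2,t}$ are still independent and uniform. By
\eqref{eq:pad}, so are $L_{1,t}$ and $L_{2,t}$. The rest of $\Omega_t$ is
generated from these indices by fresh encoder and channel randomness. Thus
$\Omega_1,\ldots,\Omega_T$ are i.i.d., with the law used in
\eqref{eq:eps} and \eqref{eq:lambda}.

\textit{Step 2: Error.}
If every index is decoded correctly, then $K'_t=K_t$ for all $t$ and both
messages are recovered. The union bound gives $P_e\le T\epsilon$.

\textit{Step 3: Leakage.}
Fix $t\ge2$. For $u>t$, the message $M_{1,u}=J_u-K_{u-1}$ is a function of
$\Omega_t,\ldots,\Omega_T$. So are $\bZ_t,\ldots,\bZ_T$. Therefore
\begin{align*}
&H(M_{1,t}\mid M_{1,t+1},\ldots,M_{1,T},\bZ^{1:T})\\
&\qquad\ge H(M_{1,t}\mid\Omega_t,\ldots,\Omega_T,\bZ^{1:t-1})\\
&\qquad=H(K_{t-1}\mid\Omega_t,\ldots,\Omega_T,\bZ^{1:t-1})\\
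&\qquad=H(K_{t-1}\mid\bZ_{t-1})=\log q-\lambda.
\end{align*}
The first equality holds because $\Omega_t$ fixes the sum
$J_t=M_{1,t}+K_{t-1}$, and the second because the rounds are independent.
Summing over $t$ gives $H(M_1\mid\bZ^{1:T})\ge(T-1)(\log q-\lambda)$. Subtract
this from $H(M_1)=(T-1)\log q$.
\end{IEEEproof}

\section{The adaptive achievable region}
\label{sec:region}

\begin{theorem}[Adaptive achievable region]
\label{thm:main}
For every finite-alphabet memoryless two-way wiretap channel, every pair in
$\mathcal R_*$ is achievable by adaptive codes under strong one-sided
secrecy. In particular, every pair in $\mathcal R_{\rm A}$ is achievable.
\end{theorem}

\begin{IEEEproof}
\textit{Step 1: Fixed distribution.}
Let $P\in\mathcal Q_+$ and let $(R_1,R_2)$ satisfy \eqref{eq:strict}. For
large $N$, take $n=T=\lfloor\sqrt N\rfloor$ and run the code of
Proposition~\ref{prop:one-round} for $T$ rounds. Send fixed symbols in the
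remaining $N-n^2\le2n$ uses; their outputs are independent of everything
earlier. The rates tend to $(R_1,R_2)$. By
Proposition~\ref{prop:multiround}, the error and the leakage are at most
$ne^{-\gamma n}$, which tends to zero.

\textit{Step 2: Time sharing and closure.}
If two codes are run in succession with independent messages and seeds, their
leakages add and the error is at most the sum of their errors. The achievable
set is therefore convex. It is also closed. Given achievable pairs converging
to a limit, choose $N_1<N_2<\cdots$ such that the codes for the $k$th pair
have rate deviation, error, and leakage at most $1/k$ for $N\ge N_k$, and use
them for $N_k\le N<N_{k+1}$. The pairs in \eqref{eq:strict} are dense in
$\mathcal R_*(P)$, so all of $\mathcal R_*$ is achievable.
\end{IEEEproof}

\begin{remark}[Exponential decay and scope]
For a pair satisfying \eqref{eq:strict} and a fixed number $T$ of rounds, the
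two propositions give error and leakage exponentially small in $n$, at
limiting rates $((T-1)R_1/T,\,R_2)$. The key depends on $M_2$. The proof thus
uses the model's assumptions that $M_2$ is uniform and is not given to the
eavesdropper. As in \cite{HC26}, no bound on $I(M_1;Z^N,M_2)$ is claimed.
\end{remark}

\section{A binary channel family}
\label{sec:binary}

The family in \cite{HC26} has binary inputs, $Y_1=X_2$, $Y_2=X_1$, and a
binary output $Z$ with
\[
\Pr\{Z\ne X_1\mid X_1,X_2\}=
\begin{cases}a,&X_1=X_2,\\ b,&X_1\ne X_2,\end{cases}
\]
where $0<a<b<1/2$. The next corollary shows that the inclusion
$\mathcal R_{\rm A}\subseteq\mathcal R_*$ can be strict. It also recovers the
separation between adaptive and non-adaptive codes proved in \cite{HC26}.
Part~(iii) is the converse of \cite[Theorem~5]{HC26} with a coarser constant.

\begin{corollary}[Adaptive capacity region of the binary family]
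\label{cor:binary}
For each channel in this family, under strong one-sided secrecy:
\begin{enumerate}
\item[(i)] the adaptive capacity region is $\mathcal R_*=[0,\log2]^2$;
\item[(ii)] every pair in $\mathcal R_{\rm A}$ has
$R_1+R_2\le\log2+h_2(b)$;
\item[(iii)] every pair achievable by non-adaptive codes has
$R_1\le h_2(b)<\log2$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(i) Uniform inputs with $V_i=X_i$ give $A=B=\log2\ge E$, so
$\mathcal R_*(P)$ is the whole square. Conversely, User~$i$ decodes from
$(M_i,\Theta_i,Y_i^N)$, and $(M_i,\Theta_i)$ is independent of $M_{3-i}$.
Fano's inequality gives
$\log|\mathcal M_{3-i}|\le H(Y_i^N)+o(N)\le N\log2+o(N)$.

(ii) Every input law has $\Pr\{Z\ne X_1\}\le b$, and hence
$H(X_1\mid Z)\le h_2(b)$. For $P\in\mathcal Q$ we have $A=I(V_1;X_1)$, and
$V_1-X_1-Z$ is a Markov chain. Thus
$A-C=I(V_1;X_1\mid Z)\le h_2(b)$. Since $B\le\log2$, the stated bound holds on
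each $\mathcal R_{\rm A}(P)$ and so on their closed convex hull.

(iii) For a non-adaptive code, $(M_1,X_1^N)$ is independent of
$(M_2,\Theta_2)$. Fano's inequality gives $H(M_1\mid X_1^N)=o(N)$, and
\begin{align*}
\log|\mathcal M_1|
&\le I(M_1;Z^N)+H(X_1^N\mid Z^N)+H(M_1\mid X_1^N)\\
&\le Nh_2(b)+o(N),
\end{align*}
where the bound from (ii) is applied to each letter.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

The adaptive region of Hayashi and Chen follows from two point-to-point
channel codes, one hash function, and a one-time pad. Hashing the complete
indices avoids spending rate on a transmitted key and so removes the sum-rate
constraint. The resulting region is optimal for their binary family. We prove
no converse for general channels.

\appendix[The embedded-key propagation theorem]

The conditioning used in Proposition~\ref{prop:multiround} also proves
\cite[Theorem~2]{HC26}. Fix all codebooks. In that theorem, round $t\ge2$ has
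message parts $S_t,U_t$, a fresh key $K_t$, and an ideal ciphertext
$J_t=U_t+K_{t-1}$ in a finite abelian group $G$. Let $W_1$ be empty, and put
\begin{gather*}
W_t=(W_{t-1},S_t,U_t),\qquad Q_t=(S_t,K_t),\\
\Pi_t=(W_{t-1},K_{t-1},\bZ^{1:t-1}).
\end{gather*}
The uniformity of the keys and conditions (A1a), (A1b), and (A3) of
\cite{HC26} give the following for $t\ge2$:
\begin{enumerate}
\item[(a)] $Q_t,U_t,\Pi_t$ are independent, and $U_t$ is uniform on $G$;
\item[(b)] $K_{t-1}$ is uniform on $G$ and independent of $W_{t-1}$;
\item[(c)] the law of $\bZ_t$ given $(\Pi_t,Q_t,U_t)$ depends only on
$(Q_t,J_t)$.
\end{enumerate}

\begin{proposition}[Leakage propagation]
Under (a)--(c),
\[
I(W_T,K_T;\bZ^{1:T})\le I(K_1;\bZ_1)+\sum_{t=2}^TI(Q_t;\bZ_t\mid\Pi_t).
\]
If an observation $\widetilde\bZ$ equals $\bZ^{1:T}$ outside an event of
probability $p$, and $W_T$ has alphabet $\mathcal W_T$, then
\[
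I(W_T;\widetilde\bZ)\le I(W_T;\bZ^{1:T})+h_2(p)+p\log|\mathcal W_T|.
\]
\end{proposition}

\begin{IEEEproof}
By (a) and (c), $(Q_t,J_t,\bZ_t)$ is independent of $\Pi_t$. Adding $J_t$ to
the conditioning in the second term below gives
\begin{align*}
&H(W_t,K_t\mid\bZ^{1:t})\\
&\quad=H(Q_t\mid\bZ^{1:t})+H(W_{t-1},U_t\mid Q_t,\bZ^{1:t})\\
&\quad\ge H(Q_t\mid\bZ_t)+H(W_{t-1},K_{t-1}\mid\bZ^{1:t-1}).
\end{align*}
By (a) and (b), $H(W_t,K_t)=H(Q_t)+H(W_{t-1},K_{t-1})$. Subtracting shows
that round $t$ increases the leakage by at most
$I(Q_t;\bZ_t)=I(Q_t;\bZ_t\mid\Pi_t)$. This proves the first bound.

For the second, let $F$ be the indicator of the exceptional event. Then
\begin{align*}
&I(W_T;\widetilde\bZ)-I(W_T;\bZ^{1:T})\\
&\quad\le H(F)+I(W_T;\widetilde\bZ\mid\bZ^{1:T},F).
\end{align*}
The last term is zero given $F=0$ and at most $\log|\mathcal W_T|$ given
$F=1$.
\end{IEEEproof}

To obtain \cite[Theorem~2]{HC26}, let $\widetilde\bZ$ be the output when the
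encoder uses decoded keys and all other randomness is the same. The
exceptional event is that a wrong key is used. Average both bounds over the
codebooks. Conditions (A4a) and (A4b) of \cite{HC26} bound the mean of each
one-round term by $\delta_{n,t}$. By concavity, the mean correction is at
most $h_2(\bar p)+\bar p\log|\mathcal W_T|$, where $\bar p$ is the mean of
$p$; this is no larger than the correction $\eta_{n,T}$ there. Finally,
divide the error and the leakage by their mean bounds and choose codebooks
for which the sum is at most two.

\end{document}
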